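\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,braket,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ii}{\mathrm{i}}

\title{On the optimal utility of noisy quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many measurements are needed to minimize the regularized empirical risk of a noisy quantum neural network (QNN). The excess risk bound of Du, Hsieh, Liu, You and Tao requires a Polyak--\L{}ojasiewicz (PL) condition and does not vanish as the number of measurements grows. Let $d$ be the number of parameters, $\lambda$ the regularization strength, $q$ the probability that a run escapes depolarization, and $N$ the number of measurements. First, we prove a utility bound that holds for every $\lambda>0$ and every closed convex constraint set, needs no PL condition, and has no noise floor. Second, we prove matching lower bounds. On $\R^d$, for $1/d\ll\lambda\ll d/\log^2d$ and $r=\sqrt{2d/\lambda}$, the minimax excess risk is
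\[
e^{o(r)}\min_{0\le\gamma\le\pi/4}e^{r\tan\gamma}(q^2N)^{-2\gamma/\pi}
\]
for all $N$ and $q$, and a fixed excess risk $\epsilon$ costs $q^{-2}\exp\big((\pi+o(1))\sqrt{(1-\epsilon)d/(2\lambda)}\big)$ measurements. Last, on the box $[\pi,3\pi]^d$ used by Du et al., the cost is $q^{-2}d^{(1-\epsilon+o(1))/(\pi\lambda)}$ when $\lambda\to0$ and $1/\lambda=d^{o(1)}$.
\end{abstract}

\section{Introduction}

Neural networks are usually trained by empirical risk minimization (ERM) with a quadratic penalty on the weights. The same recipe is applied to the quantum neural network \textbf{(QNN)} \cite{farhi,mitarai}, in which a parameterized circuit acts on an encoded input and a measurement supplies the prediction. Each run of the circuit returns one noisy bit, so the number of runs is a basic cost of training.

Du, Hsieh, Liu, You and Tao \cite{du} derived utility bounds for this problem under gate noise and finitely many measurements. Two \textbf{difficulties} limit their bound on the excess risk. The landscape is non-convex, and they handle it through a Polyak--\L{}ojasiewicz (PL) condition that holds for a strong regularizer on a particular box. Gate noise also biases the gradient, which leaves an error that further measurements cannot reduce. This leaves the question: \emph{what is the smallest excess risk that any training method can guarantee with a given number of noisy measurements?}

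\textbf{Problem setup.} We use the model of \cite{du}. There are $n$ examples, with encoded states $\rho_i$ on $\mathbb{C}^D$ and labels $y_i\in[0,1]$. The trainable circuit is
\[
U(\bt)=V_de^{-\ii\theta_dP_d/2}\cdots V_1e^{-\ii\theta_1P_1/2}V_0,
\]
where the $P_j$ are Pauli strings and the $V_j$ are fixed unitaries. For a two-outcome measurement $\{\Pi,\mathbb{I}-\Pi\}$, the prediction is $f_i(\bt)=\Tr(\Pi U(\bt)\rho_iU(\bt)^\dagger)$. Given $\lambda>0$ and a nonempty closed convex set $\cC\subseteq\R^d$, ERM minimizes
\begin{equation}
\cL(\bt)=F(\bt)+\frac{\lambda}{2}\|\bt\|^2,\qquad F(\bt)=\frac1n\sum_{i=1}^n\big(f_i(\bt)-y_i\big)^2
\end{equation}
over $\cC$. A global depolarization channel of rate $p<1$ follows each of the $L_Q$ layers. One run, or \emph{shot}, on example $i$ at parameter $\bt$ therefore returns
\begin{equation}\label{eq:shot}
V\sim\Ber\big(qf_i(\bt)+(1-q)\tau\big),\qquad q=(1-p)^{L_Q},\quad \tau=\Tr(\Pi)/D.
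\end{equation}

A \emph{learner} knows $\lambda,\cC,q,\tau$ and the labels, and has access to the encoded states only through shots. It takes at most $N$ shots, at adaptively chosen pairs $(i,\bt)\in[n]\times\R^d$, and outputs $\hat{\bt}\in\cC$. The two utility metrics of \cite{du} are
\[
R_1=\E\|\nabla\cL(\hat{\bt})\|^2,\qquad R_2=\E\,\cL(\hat{\bt})-\min_{\cC}\cL.
\]
Our subject is the global metric $R_2$. We write $R_2^*$ for its minimax value: the infimum over learners of the supremum over all QNNs and datasets with the given $d,\lambda,\cC,q$. Let $\bt_0$ be the point of $\cC$ of least norm. Since $0\le F\le1$, the output $\bt_0$ has $R_2\le1$ without any shot. Throughout,
\begin{equation}
r=\sqrt{2d/\lambda},\qquad M=q^2N,\qquad \Psi(t,M)=\min_{0\le\gamma\le\pi/4}e^{t\tan\gamma}M^{-2\gamma/\pi}.
\end{equation}

\textbf{Contributions.} The bound on $R_2$ in \cite[Theorem~1]{du} is derived for $\cC=[\pi,3\pi]^d$ and $\lambda>1/\pi$. Its explicit form contains a term proportional to $(1-q^2)d$ that does not depend on the number of measurements. Our first contribution removes both restrictions and this term.

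\begin{thm}\label{thm:upper}
There is a universal constant $C$ such that, for all $d,n,N,q,\lambda,\cC$ and $\alpha\in(0,1]$, a non-adaptive learner achieves
\[
R_2\le 1-\alpha^2+C(1+r)^4\sqrt{d\log(3d)}\;\Psi(\alpha r,M).
\]
\end{thm}

With $\alpha=1$ the bound tends to zero as $N$ grows, at every noise level. It does not depend on the number of examples or qubits. The function $\Psi(r,M)$ equals $1$ for $M\le e^{\pi r/2}$ and equals $e^r/\sqrt M$ for $M\ge e^{\pi r}$. In between, its rate of decay in $M$ rises continuously from $0$ to $1/2$. Our second contribution shows that this whole curve is optimal.

\begin{thm}\label{thm:free}
Let $\cC=\R^d$ and $d\to\infty$ with $r/\log d\to\infty$ and $r/d\to0$. This includes every fixed $\lambda>0$. Then, uniformly in $N$ and $q$,
\[
\text{\rm(a)}\quad R_2^*=e^{o(r)}\,\Psi(r,M),\qquad\qquad
\text{\rm(b)}\quad R_2^*=\bigg(1-\Big(\frac{2\log_+M}{\pi r}\Big)^2\bigg)_++o(1).
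\]
\end{thm}

By (b), the number of shots necessary and sufficient for a fixed excess risk $\epsilon\in(0,1)$ is
\begin{equation}\label{eq:cost}
(1-p)^{-2L_Q}\exp\bigg((\pi+o(1))\sqrt{\frac{(1-\epsilon)d}{2\lambda}}\bigg).
\end{equation}
In particular, for fixed $\lambda$, no learner with polynomially many shots has a worst-case guarantee better than $1-o(1)$. Our third contribution treats the box of \cite{du}, where the answer is different.

\begin{thm}\label{thm:box}
Let $\cC=[\pi,3\pi]^d$.
\begin{enumerate}
\item[(a)] If $\lambda\ge1/\pi$, then $R_2=0$ is attained without any shot.
\item[(b)] For all fixed $\lambda,\epsilon>0$, $q^{-2}d^{O(1)}$ shots suffice for $R_2\le\epsilon$.
\item[(c)] If $\lambda\to0$ and $\log(1/\lambda)=o(\log d)$, then, uniformly in $N$ and $q$,
\[
R_2^*=\Big(1-\pi\lambda\,\frac{\log_+M}{\log d}\Big)_++o(1).
\]
\end{enumerate}
\end{thm}

Part (a) is an elementary observation: in the range covered by \cite{du}, the minimizer is a corner of the box whatever the data. Parts (b) and (c) cover the range where the data matter. In the setting of (c), a fixed excess risk $\epsilon\in(0,1)$ costs $(1-p)^{-2L_Q}d^{(1-\epsilon+o(1))/(\pi\lambda)}$ shots.

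All three theorems count shots. Our learner is not gradient descent, it uses the values of $q$ and $\tau$, and we make no claim that its classical computation is efficient. The lower bounds hold against adaptive learners with unlimited computation, even when $n=1$, the trainable circuit is one known layer of rotations, and $\Pi$ is known.

\subsection{Related work}

The earlier results closest to ours are of two kinds: convergence analyses of local optimizers, and global methods based on classical surrogates.

Among the first kind, Sweke et al.\ \cite{sweke} analyze stochastic gradient descent under a PL condition, and Ding et al.\ \cite{ding} use a local PL condition. Jose and Simeone \cite{jose} remove the noise floor by error mitigation, again under a PL condition. Kungurtsev et al.\ \cite{kung} study stationarity with biased evaluations, and Harrow and Napp \cite{harrow} prove query bounds in a convex region around an optimum. These results do not control $R_2$ on a general landscape.

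Among the second kind, Fourier reconstruction \cite{schreiber,sakos} gives global guarantees from a grid of at least $3^d$ points. Simon et al.\ \cite{simon} and Lerch et al.\ \cite{lerch} build Taylor surrogates on small patches. An expansion of order $l$ in \cite{simon} uses at most $(4d)^l/l!$ points and has error of order $\|\bt\|_1^{l+1}/(l+1)!$. On the ball that contains our minimizer, this gives $\exp(O(\sqrt d\log d))$ points for fixed $\lambda$ and $\epsilon$. Eqn.~(\ref{eq:cost}) removes the logarithm from the exponent and identifies the optimal constant. Dolzhkov, Ghandchi and Theis \cite{dolzhkov} prove an $e^{\Omega(d)}$ lower bound without a regularizer, by hiding a peak on the torus. We know of no earlier matching bounds for the regularized problem.

Several of our tools are borrowed. Iterated parameter shifts appear in \cite{mari,simon}. Sampling the terms of a shift rule, and multiplying independent estimates to handle the square loss, appear in \cite{sweke}. The overhead $q^{-2}$ is familiar from error mitigation \cite{takagi}. Fractional error exponents obtained by complex analysis are known in stable extrapolation \cite{demanet,batenkov} and population recovery \cite{psw}. We also use the median of means \cite{ny}, norming sets built from Fekete points \cite{bloom}, and the Chebyshev approximation of AND due to Nisan and Szegedy \cite{ns}.

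\section{Preliminary}

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The norm $\|\cdot\|$ is Euclidean, and $\circ$ is the entrywise product. The letter $C$ denotes universal constants. For a quantity $g_s$ that depends on a random index $s$, we put $\|g_s\|_{L^2(s)}=(\E_s|g_s|^2)^{1/2}$. For real $x$ and $y$ we use the identities
\begin{equation}\label{eq:hyp}
2|\cosh(x+\ii y)|^2=\cosh2x+\cos2y,\qquad \im\tanh(x+\ii y)=\frac{\sin2y}{\cosh2x+\cos2y}.
\end{equation}

\textbf{Trigonometric polynomials.} Let $\cT_k$ be the space of real trigonometric polynomials on $\R^d$ of degree at most $k$ in each variable. Then $f_i\in\cT_1$ and $F\in\cT_2$. The space $\cT_1$ is closed under translation and differentiation, and its members obey the parameter shift rule \cite{mitarai}
\begin{equation}\label{eq:psr}
\partial_jg(\bt)=\tfrac12\big[g(\bt+\tfrac\pi2\bm e_j)-g(\bt-\tfrac\pi2\bm e_j)\big].
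\end{equation}

\begin{definition}[Shift rule]
A $(\Lambda,\beta)$-shift rule for $\Theta\subset\R^d$ consists of a random point $\bm Z\in\R^d$ and real random weights $(W_{\bu})_{\bu\in\Theta}$, defined on one probability space, such that for all $\bu\in\Theta$ and $g\in\cT_1$,
\[
\E W_{\bu}^2\le\Lambda^2,\qquad \big|\E[W_{\bu}\,g(\bm Z)]-g(\bu)\big|\le\beta\|g\|_\infty.
\]
\end{definition}

The point $\bm Z$ does not depend on $\bu$, so the same shots serve every $\bu\in\Theta$.

\textbf{Regularization.} For $0<c\le1$, the displacements that cost at most $c$ form the compact set
\[
\Theta_c=\Big\{\bu:\ \bt_0+\bu\in\cC,\ \ \tfrac\lambda2\big(\|\bt_0+\bu\|^2-\|\bt_0\|^2\big)\le c\Big\}.
\]
Every point of $\cC$ outside $\bt_0+\Theta_c$ has $\cL\ge\cL(\bt_0)-1+c$. Hence
\begin{equation}\label{eq:local}
\min_{\bt_0+\Theta_c}\cL-\min_{\cC}\cL\le1-c.
\end{equation}

\section{Utility bounds of regularized QNN towards ERM}

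The regularizer confines the search to $\Theta_c$, so it suffices to estimate $F$ uniformly there. Our main technical step reduces this $d$-dimensional task to the approximation of $e^{\ii\omega}$ in one variable.

\begin{thm}\label{thm:rule}
Let $0<t\le\kappa$, and suppose that $\|\bu\|_1\le t$ and $\sqrt d\,\|\bu\|\le\kappa$ on $\Theta$. Let $P(\omega)=\sum_lp_l\omega^l$ have radius of convergence greater than $\kappa$, and put $E(\omega)=e^{\ii\omega}-P(\omega)$. Then $\Theta$ has a $(\Lambda,\beta)$-shift rule with
\[
\Lambda=\sum_l|p_l|\kappa^l,\qquad \beta=\max_{[-t,t]}|E|+2t\max_{[-t,t]}|E'|.
\]
\end{thm}

The point $\bm Z$ in this rule is the end of a random walk of parameter shifts (Appendix~\ref{app:rule}). The next lemma turns any shift rule into a learner. Although the loss is quadratic, $\Lambda/q$ enters only to the first power.

\begin{lem}\label{lem:learner}
If $\Theta_c$ has a $(\Lambda,\beta)$-shift rule with $\Lambda\ge1$, then a non-adaptive learner achieves
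\[
R_2\le1-c+C\Big(\beta+\Lambda\sqrt{d\log(3d)/M}\Big).
\]
\end{lem}

It remains to choose $P$. The Taylor series of $e^{\ii\omega}$ gives $\beta=0$ and $\Lambda=e^\kappa$, which is the right choice for very large $M$. For smaller $M$, a small bias buys an exponentially smaller variance.

\begin{lem}\label{lem:approx}
Let $\kappa=t\ge1$, $1/t\le\gamma\le\pi/4$ and $0<b\le2t$. There is a series $P$ as in Theorem~\ref{thm:rule} with
\[
\beta\le Ct^4e^{t\tan\gamma-b\gamma},\qquad \Lambda\le Ct^4e^{t\tan\gamma-b\gamma+\pi b/4}.
\]
\end{lem}

The constant $\pi/4$, and with it the $\pi$ in Eqn.~(\ref{eq:cost}), is the half-width of the strip that $\tanh$ maps onto the unit disc. Theorem~\ref{thm:upper} follows by taking $e^{\pi b/4}=\sqrt M$. The details are in Appendix~\ref{app:upper}.

\begin{remark}
Errors in the noise model are not amplified by $\Lambda$. Suppose Eqn.~(\ref{eq:shot}) holds with some $f_i'\in\cT_1$ in place of $f_i$, where $\|f_i'-f_i\|_\infty\le\varepsilon\le1$. Then the bias $\beta$ in the proof of Lemma~\ref{lem:learner} becomes $2\beta+\varepsilon$, and the upper bounds hold with an extra term $C\varepsilon$.
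\end{remark}

\begin{remark}
By Eqn.~(\ref{eq:psr}), the entries of $\nabla^2F$ are at most $3/2$ in absolute value, so $\cL$ is $(3d/2+\lambda)$-smooth. On $\R^d$ this gives $R_1\le(3d+2\lambda)R_2$, so our learner has no noise floor in $R_1$ either. We do not claim that this bound on $R_1$ is optimal.
\end{remark}

\section{Limits on the learnability of QNN with noisy gates}

For the lower bounds we take $n=1$ and $y_1=0$, so that $\cL=f^2+\frac\lambda2\|\bt\|^2$. We hide a well in the landscape at a location indexed by a random $s$ from a finite set. The following standard testing argument applies when every fixed query sees little of the well on average.

\begin{lem}\label{lem:test}
Let $f_0$ and $(f_s)$ be the outputs of QNNs that differ only in their input states, with objectives $\cL_0$ and $\cL_s$, and let $\eta\mathbb{I}\preceq\Pi\preceq(1-\eta)\mathbb{I}$ with $\eta>0$. Suppose $\|f_s(\bt)-f_0(\bt)\|_{L^2(s)}\le\sigma$ for all $\bt\in\R^d$, and $\min_\cC\cL_s\le\min_\cC\cL_0-\Delta$ for all $s$, with $\Delta\geq 0$. Then
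\[
R_2^*\ge\Delta\big(1-\sigma\sqrt{M/\eta}\big)-2\sigma.
\]
\end{lem}

The regularizer makes such wells hard to build. They must lie close to $\bt_0$, stay hidden from queries anywhere in $\R^d$, and come from a quantum circuit. We assemble them from the following functions, which are realized by mixtures of cat states (Appendix~\ref{app:impl}).

\begin{definition}[Probe]
A probe on $m$ coordinates is a function $g(\bv)=\E\cos(\langle\bz,\bv\rangle+\phi)$, where $(\bz,\phi)$ is a random element of $\{\pm1\}^m\times\R$.
\end{definition}

On $\R^d$ the cheap displacements are dense, and we hide their signs.

\begin{lem}\label{lem:dense}
Let $0<a<\pi/4$, $\bu\in[0,a]^m$, $t=\|\bu\|_1$ and $b,w>0$. Let $s$ be uniform on $\{\pm1\}^m$ and $\zeta\sim\mathcal N(0,w^2)$. There are probes $g_s$ such that, for all $\bv\in\R^m$,
\[
g_s(s\circ\bu)=\big|\E\,e^{\ii(t\tanh\zeta-b\zeta)}\big|,\qquad
\|g_s(\bv)\|_{L^2(s)}\le\exp\Big(-b\big(\tfrac\pi4-a\big)+\tfrac1{2w^2}\Big).
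\]
\end{lem}

On the box the regularizer acts as an $\ell_1$ penalty, and we hide the support of a sparse displacement.

\begin{lem}\label{lem:sparse}
Let $t\ge2$ and $m\ge t^6$ be integers, and let $s$ be a uniform subset of $[m]$ of size $t^3$. There are probes $g_s$ such that, for all $\bv\in\R^m$,
\[
g_s(t^{-2}\bm 1_s)\ge1-Ct^{-1/10},\qquad \|g_s(\bv)\|_{L^2(s)}^2\le e\,(t^6/m)^{t-\lceil\sqrt t\rceil}.
\]
\end{lem}

A single probe only moves the prediction $(1-g_s)/2$ from $1/2$ to $0$. The last lemma produces a well of almost full depth, at almost no cost in the exponent.

\begin{lem}\label{lem:amp}
Let $J\ge4$ be an integer, $\eta=1/J$, $T=J^3$ and $m\le d/T$. Suppose probes $g_s$ on $m$ coordinates and points $\bu_s$ satisfy $g_s(\bu_s)\ge1-\eta/T$ and $\|g_s(\bv)\|_{L^2(s)}\le\sigma_1\le1$ for all $\bv$. Suppose also that every concatenation $(\bu_{s_1},\dots,\bu_{s_T},\bm0)$ lies in $\Theta_c$. Then, for a constant $C_J$ depending only on $J$,
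\[
R_2^*\ge1-c-4\eta-C_J\,\sigma_1^{(1-\eta)T}\big(1+\sqrt M\big).
\]
\end{lem}

These lemmas give the lower bounds in Theorems~\ref{thm:free}(b) and~\ref{thm:box}(c). Theorem~\ref{thm:free}(a) also concerns exponentially small risks, where the well is too shallow to pay for the regularizer. There we first build a known landscape with exponentially many exactly tied minimizers, and then use a probe to break the tie. The proofs are in Appendices~\ref{app:free} and~\ref{app:box}.

\section{Conclusion}

We have bounded the excess empirical risk of noisy QNN without a PL condition, and determined the leading constant in the exponent of the optimal number of shots on $\R^d$ and on $[\pi,3\pi]^d$. At this precision, depolarization only replaces $N$ by $(1-p)^{2L_Q}N$, and the remaining cost is set by the regularizer and the constraint set.

Two questions remain. The first is how much classical computation is needed to reach these bounds, given that unregularized training is NP-hard \cite{bittel}. The second is how the exponents change when a shot returns more than one bit.

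\newpage
\appendix

Appendix~\ref{app:impl} describes the circuits used in the lower bounds. Appendix~\ref{app:rule} proves Theorem~\ref{thm:rule}. Appendices~\ref{app:upper}, \ref{app:free} and~\ref{app:box} prove Theorems~\ref{thm:upper}, \ref{thm:free} and~\ref{thm:box}, each followed by the proofs of its lemmas. To prove an asymptotic statement uniformly in $N$ and $q$, we take an arbitrary sequence of these parameters and pass to subsequences when convenient.

\section{Implementation of the hard QNNs}\label{app:impl}

Translates of a probe are probes. So are its multiples by $\delta\in[0,1]$: add $\pi$ to the phase with probability $(1-\delta)/2$. Replacing the variables of a probe by sums over disjoint groups of variables also gives a probe.

\begin{fact}\label{fact:impl}
Let $g_1,\dots,g_T$ be probes on fixed disjoint blocks of coordinates, let $X_1,\dots,X_T$ be independent signs with means $g_1(\bt),\dots,g_T(\bt)$, and let $A:\{\pm1\}^T\to[\eta,1-\eta]$. Then $\E A(X)$ is the output of a QNN with $\eta\mathbb{I}\preceq\Pi\preceq(1-\eta)\mathbb{I}$, in which only the input state depends on the probes. The same holds for a convex combination of two such outputs.
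\end{fact}

\begin{proof}
Take $U(\bt)=\bigotimes_je^{-\ii\theta_j\mathsf Z/2}$, and label basis states by their $\mathsf Z$-eigenvalues. On each block, independently draw the pair $(\bz,\phi)$ of its probe and prepare $(\ket{\bz}+e^{\ii\phi}\ket{-\bz})/\sqrt2$. After $U(\bt)$, the product $\mathsf X\otimes\dots\otimes\mathsf X$ over the block has mean $\cos(\langle\bz,\bt\rangle+\phi)$. Let $\Pi$ be $A$ applied to these $T$ commuting observables. For a convex combination, add a flag qubit that selects both the state and the measurement. The input can be purified by ancillas on which $U$ and $\Pi$ act trivially.
\end{proof}

For a finite family of such QNNs, we pad the circuits to a common depth $L_Q$ and choose $p$ with $(1-p)^{L_Q}=q$.

\section{Proof of Theorem~\ref{thm:rule}}\label{app:rule}

\begin{proof}
If $P=0$, take $W_{\bu}=0$. Otherwise draw a length $l$ with probability $|p_l|\kappa^l/\Lambda$. Then draw independent uniform indices $j_1,\dots,j_l\in[d]$ and signs $z_1,\dots,z_l$, and set
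\[
\bm Z=\frac\pi2\sum_{k=1}^lz_k\bm e_{j_k},\qquad
W_{\bu}=\Lambda\,\re\frac{(-\ii)^lp_l}{|p_l|}\;\prod_{k=1}^l\frac{z_k\,d\,u_{j_k}}{\kappa}.
\]
Since $\E(d\,u_{j_k})^2=d\|\bu\|^2\le\kappa^2$, we have $\E W_{\bu}^2\le\Lambda^2$.

Fix $g\in\cT_1$ and let $\varphi(x)=g(x\bu)$. Applying Eqn.~(\ref{eq:psr}) $l$ times, with repeated indices allowed, gives
\[
\E\Big[g(\bm Z)\prod_{k=1}^lz_k\,d\,u_{j_k}\ \Big|\ l\Big]=\sum_{j_1,\dots,j_l}u_{j_1}\cdots u_{j_l}\,\partial_{j_1}\cdots\partial_{j_l}g(\bm0)=\varphi^{(l)}(0).
\]
Now $\varphi(x)=\sum_\omega c_\omega e^{\ii\omega x}$ is a finite sum over frequencies $|\omega|\le\|\bu\|_1\le t$, and $(-\ii)^l\varphi^{(l)}(0)=\sum_\omega c_\omega\omega^l$. Hence
\[
g(\bu)-\E[W_{\bu}g(\bm Z)]=\re\sum_\omega c_\omega E(\omega).
\]
Extend $E$ from $[-t,t]$ by reflection to a continuous $4t$-periodic function $\sum_{m\in\mathbb Z}a_me^{\ii\pi m\omega/(2t)}$. Then $|a_0|\le\max|E|$. The Cauchy--Schwarz inequality and Parseval's identity for the derivative give $\sum_{m\ne0}|a_m|\le(2t/\sqrt3)\max|E'|$. Therefore
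\[
\Big|\sum_\omega c_\omega E(\omega)\Big|=\Big|\sum_ma_m\,\varphi\Big(\frac{\pi m}{2t}\Big)\Big|\le\beta\|g\|_\infty.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Convexity of $\cC$ gives $\langle\bt_0,\bu\rangle\ge0$ whenever $\bt_0+\bu\in\cC$. So on $\Theta_{\alpha^2}$ we have $\|\bu\|_1\le\sqrt d\,\|\bu\|\le\alpha r$. Put $t=\kappa=\alpha r$ and $b=\frac2\pi\log M$. Let $\gamma$ attain the minimum in $\Psi(t,M)$, so that $\Psi(t,M)=e^{t\tan\gamma-b\gamma}$. There are three cases.

If $b\ge2t$, then $\gamma=\pi/4$ and $\Psi=e^t/\sqrt M$. Theorem~\ref{thm:rule} with $P(\omega)=e^{\ii\omega}$ gives an $(e^t,0)$-shift rule, and Lemma~\ref{lem:learner} gives the claim.

If $b<2t$ and $\gamma<1/t$, then $\Psi\ge e^{-2}$, and the output $\bt_0$ suffices.

Otherwise $1/t\le\gamma\le\pi/4$, which forces $t\ge1$ and $t<b<2t$. Since $e^{\pi b/4}=\sqrt M$, Lemma~\ref{lem:approx} and Theorem~\ref{thm:rule} give a shift rule with $\beta=Ct^4\Psi$ and $\Lambda=Ct^4\Psi\sqrt M\ge1$. Lemma~\ref{lem:learner} again gives the claim.
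\end{proof}

\subsection{Proof of Lemma~\ref{lem:learner}}

\begin{proof}
We may assume $\beta\le1$, since otherwise the output $\bt_0$ suffices. Write $\Theta=\Theta_c$, $F_0(\bu)=F(\bt_0+\bu)$ and $g_i(\bu)=f_i(\bt_0+\bu)-y_i$, so that $\|g_i\|_\infty\le1$.

\emph{A finite norming set.} The restriction of $\cT_{4d^2}$ to $\Theta$ has dimension $m\le(8d^2+1)^d\le(3d)^{2d}$. Fix a basis, and choose a set $\cX$ of $m$ points of $\Theta$ that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange basis of $\cX$ is bounded by $1$ on $\Theta$. So $\max_\Theta|h|\le m\max_{\cX}|h|$ for $h\in\cT_{4d^2}$. Taking $h=g^{2d^2}$ and using $(3d)^{1/d}\le3$, we get
\begin{equation}\label{eq:norming}
\max_\Theta|g|\le3\max_{\cX}|g|\qquad\text{for all }g\in\cT_2.
\end{equation}

\emph{One round.} Let $K=\lceil\Lambda^2/q^2\rceil\le2\Lambda^2/q^2$. Draw $i\in[n]$ uniformly, and draw $2K$ independent copies of the shift rule. For each copy take one shot $V$ at $(i,\bt_0+\bm Z)$, and form
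\[
Y=\big(V-(1-q)\tau-qy_i\big)/q.
\]
Then $|Y|\le1/q$, and the mean of $Y$ given $i$ and the copy is $g_i(\bm Z)$. Let $A_{\bu}$ and $A'_{\bu}$ be the averages of $W_{\bu}Y$ over the first and the last $K$ copies. Given $i$, they are independent, have variance at most $1$, and have a common mean within $\beta$ of $g_i(\bu)$. Thus
\[
\big|\E[A_{\bu}A'_{\bu}]-F_0(\bu)\big|\le3\beta,\qquad \E(A_{\bu}A'_{\bu})^2\le25.
\]

\emph{Median of means.} Let $G\ge3$ be the least odd integer with $G\ge2d\log(3d)$, so $|\cX|\le e^G$. Let $B=\lfloor N/(2KG)\rfloor$. If $B=0$, the claimed bound exceeds $1$ for a suitable $C$, and the output $\bt_0$ suffices. Otherwise run $G$ groups of $B$ rounds, and let $\mu_{\bu}$ be the median of the $G$ group averages of $A_{\bu}A'_{\bu}$.

For $x\ge1$, a group average is farther than $5x/\sqrt B$ from its mean with probability at most $x^{-2}$. The median is that far with probability at most $(2/x)^G$. So this happens for some $\bu\in\cX$ with probability at most $(2e/x)^G$. Integrating over $x$, the error $\mathrm{err}=\max_{\cX}|\mu_{\bu}-F_0(\bu)|$ satisfies
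\[
\E\,\mathrm{err}\le3\beta+C/\sqrt B\le3\beta+C\Lambda\sqrt{d\log(3d)/M}.
\]

\emph{The output.} Choose $\hat F\in\cT_2$ to minimize $\max_{\cX}|\hat F(\bu)-\mu_{\bu}|$. Since $F_0$ is a candidate, $|\hat F-F_0|\le2\,\mathrm{err}$ on $\cX$. By Eqn.~(\ref{eq:norming}), $|\hat F-F_0|\le6\,\mathrm{err}$ on $\Theta$. Output $\bt_0+\bu$, where $\bu$ minimizes $\hat F(\bu)+\frac\lambda2\|\bt_0+\bu\|^2$ over $\Theta$. By Eqn.~(\ref{eq:local}), its excess risk is at most $1-c+12\,\mathrm{err}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
Let $R=t+2$ and $H(\zeta)=e^{\ii R\tanh\zeta}/\cosh\zeta$. By Eqn.~(\ref{eq:hyp}), $|H(x+\ii y)|\le Ce^{t\tan\gamma}/\cosh x$ for $|y|\le\gamma$. Shifting the contour in the Fourier transform to $\im\zeta=\pm\gamma$ gives, for real $\zeta$,
\[
H(\zeta)=\int_\R\hat H(\xi)e^{\ii\xi\zeta}\,d\xi,\qquad |\hat H(\xi)|\le Ce^{t\tan\gamma-\gamma|\xi|}.
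\]
The map $\zeta(\omega)=\operatorname{artanh}(\omega/R)$ is analytic in $|\omega|<R$, and $|\im\zeta(\omega)|<\pi/4$ there. Put $\Gamma_\xi(\omega)=e^{\ii\xi\zeta(\omega)}\cosh\zeta(\omega)$. For real $|\omega|<R$ we then have $e^{\ii\omega}=\int_\R\hat H(\xi)\Gamma_\xi(\omega)\,d\xi$. Define
\[
P(\omega)=\int_{-b}^b\hat H(\xi)\,\Gamma_\xi(\omega)\,d\xi,
\]
which is analytic in $|\omega|<R$.

For $|\omega|\le t+1$ we have $|\cosh\zeta(\omega)|^2=|1-\omega^2/R^2|^{-1}\le R$. So $|\Gamma_\xi|\le\sqrt R\,e^{\pi|\xi|/4}$ and $|P|\le Ct^{3/2}e^{t\tan\gamma+(\pi/4-\gamma)b}$ on this disc. Cauchy's estimates give $\sum_l|p_l|t^l\le(t+1)\max_{|\omega|=t+1}|P|$, which proves the bound on $\Lambda$.

On $[-t,t]$, $\zeta$ is real and $\zeta'=\cosh^2\zeta/R\le1$. So $|\Gamma_\xi|$ and $|\Gamma_\xi'|$ are at most $(1+|\xi|)\sqrt R$, and
\[
\beta\le Ct^{3/2}e^{t\tan\gamma}\int_b^\infty(1+\xi)e^{-\gamma\xi}\,d\xi
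=Ct^{3/2}\Big(\frac{1+b}\gamma+\frac1{\gamma^2}\Big)e^{t\tan\gamma-b\gamma}.
\]
The bracket is at most $4t^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Put $x=2\log M/(\pi r)$. Then $\log\Psi(\alpha r,M)=r\min_\gamma(\alpha\tan\gamma-x\gamma)$. Under the hypotheses, the factor in front of $\Psi$ in Theorem~\ref{thm:upper} is $e^{o(r)}$.

\begin{proof}[Proof of part (b)]
Assume $x_+\to x_0\in[0,\infty]$. For fixed $0<\alpha<\min\{x_0,1\}$, a small fixed $\gamma$ shows that $\Psi(\alpha r,M)=e^{-\Omega(r)}$. Theorem~\ref{thm:upper} then gives $R_2^*\le1-\alpha^2+o(1)$. Together with $R_2^*\le1$, this proves the upper bound.

For the lower bound, let $x_0<\alpha<1$. Fix $J$ so large that $(1-\eta)\alpha>x_0$, where $\eta=1/J$, and put $T=J^3$. Apply Lemma~\ref{lem:dense} with
\[
m=\lfloor d/T\rfloor,\quad a=\alpha r/d\to0,\quad \bu=a\bm1,\quad b=t=ma\to\infty,\quad w=t^{-2/5}.
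\]
Since $|\tanh\zeta-\zeta|\le|\zeta|^3/3$, we get $g_s(s\circ\bu)\ge1-Ctw^3\to1$. The $L^2(s)$ bound is $\sigma_1=\exp(-(1-o(1))\pi\alpha r/(4T))$. A concatenation of $T$ of the points $s\circ\bu$ costs at most $\frac\lambda2da^2=\alpha^2$. By the choice of $J$, $\sigma_1^{(1-\eta)T}(1+\sqrt M)\to0$. So Lemma~\ref{lem:amp} gives $R_2^*\ge1-\alpha^2-4\eta-o(1)$. Let $J\to\infty$ and then $\alpha\downarrow x_0$.
\end{proof}

\begin{proof}[Proof of part (a)]
The upper bound is Theorem~\ref{thm:upper} with $\alpha=1$. For the lower bound, fix $\gamma\in(0,\pi/4]$ and $a,\eta\in(0,\gamma/4)$, and put $\alpha=\sqrt{1-5\eta}$.

\emph{Step 1: a landscape with tied minimizers.} Form $k=\lfloor\alpha r/a\rfloor$ disjoint groups of $m=\lfloor d/k\rfloor$ coordinates. Then $k\to\infty$ and $km/d\to1$. Let $v_j$ be the sum of the parameters in group $j$. All outputs below depend only on $\bv\in\R^k$. The least value of the regularizer for a given $\bv$ is
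\[
\frac{\lambda}{2m}\|\bv\|^2=(\alpha^2+o(1))\,\frac{\|\bv\|^2}{a^2k}.
\]
Let $X_1,\dots,X_k$ be independent signs with means $\cos v_j$, and define
\[
\Phi(\bv)=\Pr\Big(\frac1k\sum_jX_j>\cos a\Big),\qquad f_0=2\eta+(1-4\eta)\Phi.
\]
The function $\Phi$ is even and $2\pi$-periodic in each $v_j$. So $\cL_0$ has a minimizer whose group sums form a vector $\bu\in[0,\pi]^k$, and every change of signs of $\bu$ also gives a minimizer.

We claim that the empirical distribution of $u_1,\dots,u_k$ converges weakly to the point mass at $a$. For fixed $a'\in(a,\pi)$, Chebyshev's inequality gives $\Phi(a'\bm1)\to0$. Letting $a'\downarrow a$, we obtain
\begin{equation}\label{eq:bg}
\limsup\,\min\cL_0\le4\eta^2+\alpha^2.
\end{equation}
Let $\nu$ be a subsequential limit of the empirical distributions. Since $f_0\ge2\eta$, Eqn.~(\ref{eq:bg}) gives $\int v^2d\nu\le a^2$. Also $\int\cos v\,d\nu\le\cos a$. Otherwise $\Phi(\bu)\to1$ along the subsequence, and $f_0(\bu)^2\to(1-2\eta)^2>4\eta^2+\alpha^2$ would contradict Eqn.~(\ref{eq:bg}).

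So the $\nu$-mean of $v^2+\frac{2a}{\sin a}\cos v$ is at most its value at $a$. On $(0,\pi)$ this function has derivative $2\sin v\,(\frac v{\sin v}-\frac a{\sin a})$, so $a$ is its unique minimizer on $[0,\pi]$. The claim follows.

\emph{Step 2: a probe that breaks the tie.} Let $I=\{j:u_j\le2a\}$. By the claim, $t=\sum_{j\in I}u_j=(\alpha+o(1))r$. Apply Lemma~\ref{lem:dense} to $(u_j)_{j\in I}$, with $2a$ in place of $a$, $b=t\sec^2\gamma$ and $w=1$. We obtain probes $g_s$ with $L^2(s)$ bound
\[
\sigma_1=\exp\big(-t(\tfrac\pi4-2a)\sec^2\gamma+\tfrac12\big).
\]
Their value at the signed minimizer is $h=|\int_\R\psi(\zeta)e^{tS(\zeta)}d\zeta|$, where $\psi$ is the standard Gaussian density and $S(\zeta)=\ii(\tanh\zeta-\zeta\sec^2\gamma)$.

Shift the contour to $\im\zeta=-\gamma$. By Eqn.~(\ref{eq:hyp}), $\re S$ is strictly decreasing in $|\re\zeta|$ on this line. At the point $-\ii\gamma$,
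\[
S=\tan\gamma-\gamma\sec^2\gamma,\qquad S'=0,\qquad S''=-2\tan\gamma\sec^2\gamma<0.
\]
The function $\psi$ is integrable on the line and nonzero at $-\ii\gamma$. Laplace's method gives
\[
h=(c_\gamma+o(1))\,t^{-1/2}e^{t(\tan\gamma-\gamma\sec^2\gamma)},\qquad c_\gamma>0.
\]
In particular $\log(h/\sigma_1)\ge t(\tan\gamma-4a-o(1))\to\infty$.

\emph{Step 3: testing.} Let $\delta=\min\{1,1/(\sigma_1\sqrt M)\}$ and $f_s=f_0-\eta\delta g_s$. Then
\[
f_s=\frac{1-4\eta}{1-2\eta}\Big[\eta+(1-2\eta)\Phi\Big]+\frac{2\eta}{1-2\eta}\Big[\eta+(1-2\eta)\frac{1-\delta g_s}2\Big],
\]
and $f_0$ is the same expression with the zero probe. So Fact~\ref{fact:impl} realizes all these outputs. At the minimizer of $\cL_0$ with signs $s$ on $I$, we have $f_0^2-f_s^2=\eta\delta h(f_0+f_s)\ge2\eta^2\delta h$.

Apply Lemma~\ref{lem:test} with $\Delta=2\eta^2\delta h$ and $\sigma=\eta\delta\sigma_1$. Here $\sigma\sqrt{M/\eta}\le\sqrt\eta\le1/2$ and $\sigma/\Delta\to0$. So $R_2^*\ge\eta^2\delta h/2$ for large $d$, whatever $M$ is. Taking logarithms,
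\[
\frac{\log R_2^*}r\ge\tan\gamma-\gamma\sec^2\gamma+\frac\pi4\min\{0,\sec^2\gamma-x\}-C(a+\eta)-o(1).
\]
Since $a$ and $\eta$ are arbitrarily small, the term $C(a+\eta)$ may be dropped.

After passing to a subsequence, one of three cases holds. If $x\ge2$ throughout, take $\gamma=\pi/4$, which gives $1-\pi x/4-o(1)$. If $x\to x_0\in(1,2]$, take $\sec^2\gamma=x_0$, which gives $\tan\gamma-x\gamma-o(1)$. If $\limsup x\le1$, let $\gamma\downarrow0$, which gives $-o(1)$. In each case the bound is at least $\min_\gamma(\tan\gamma-x\gamma)-o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
Fix a learner, and let $\mathbb P_0$ and $\mathbb P_s$ be the laws of its transcript and output. The value of $\tau$ is common to all instances, and all Bernoulli means lie in $[\eta,1-\eta]$. A shot at $\bt$ therefore contributes at most $2q^2(f_s(\bt)-f_0(\bt))^2/\eta$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)$. Under $\mathbb P_0$ the queries are independent of $s$, so the chain rule gives $\E_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le2M\sigma^2/\eta$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sigma\sqrt{M/\eta}$.

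Since $|\cL_s-\cL_0|\le2|f_s-f_0|$, the excess risk of $\hat{\bt}$ on instance $s$ is at least
\[
\big(\Delta-2|f_s(\hat{\bt})-f_0(\hat{\bt})|\big)_+\in[0,\Delta].
\]
The mean of this variable over $s$ and $\mathbb P_0$ is at least $\Delta-2\sigma$. Replacing $\mathbb P_0$ by $\mathbb P_s$ lowers it by at most $\Delta\sigma\sqrt{M/\eta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dense}}

\begin{proof}
Draw $\zeta\sim\mathcal N(0,w^2)$, with density $\psi$, and then independent signs $z_j$ with mean $\tanh\zeta$. Put
\[
G_s(\bv)=\E\exp\Big(\ii(t\tanh\zeta-b\zeta)+\ii\sum_jz_j(s_jv_j-u_j)\Big),\qquad g_s=\re(e^{\ii\phi_0}G_s).
\]
Each $g_s$ is a probe. Since $G_s(s\circ\bu)=\E e^{\ii(t\tanh\zeta-b\zeta)}$, a suitable constant $\phi_0$ gives the first claim.

Averaging over the signs $z_j$ gives
\[
G_s(\bv)=\int_\R\psi(\zeta)\,e^{\ii(t\tanh\zeta-b\zeta)}\prod_{j=1}^m\frac{\cosh(\zeta+\ii(s_jv_j-u_j))}{\cosh\zeta}\,d\zeta.
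\]
The integrand is analytic and has Gaussian decay in $|\im\zeta|\le\pi/4$. Move the contour to $\zeta=x-\ii y$ with $y=\pi/4-a$, and put $A=\sin2y/(\cosh2x+\cos2y)$. By Eqn.~(\ref{eq:hyp}), the squared modulus of the $j$-th factor has mean over $s_j$ equal to
\[
\frac{\cosh2x+\cos(2v_j)\cos(2y+2u_j)}{\cosh2x+\cos2y}\le\frac{\cosh2x+\cos(2y+2u_j)}{\cosh2x+\cos2y}\le1-2u_jA.
\]
The two inequalities use that $2y+2u_j\le\pi/2$ and that the cosine is nonnegative and concave on $[0,\pi/2]$.

The $s_j$ are independent, so the product has $L^2(s)$ norm at most $e^{-tA}$. This cancels the factor $|e^{\ii t\tanh\zeta}|=e^{tA}$. Finally, $|e^{-\ii b\zeta}|=e^{-by}$ and $\int|\psi(x-\ii y)|\,dx=e^{y^2/(2w^2)}$. Minkowski's integral inequality gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:amp}}

\begin{proof}
Assume $c+4\eta<1$, as otherwise there is nothing to prove. Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. For $X\in\{\pm1\}^T$ with $|X|$ entries equal to $-1$, define
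\[
Q(X)=X_1\cdots X_T\cdot\frac{\mathsf T_{J^2}\big((T-|X|)/(T-1)\big)}{\mathsf T_{J^2}\big(T/(T-1)\big)}.
\]
Since $\mathsf T_l(1+x)\ge1+l^2x$ for $x\ge0$, the denominator is at least $J$. Hence $Q(\bm1)=1$, and $|Q|\le\eta$ elsewhere. The fraction has degree at most $J^2$ in $X$. So every monomial in the multilinear expansion of $Q$ has degree at least $T-J^2=(1-\eta)T$. Its coefficient is at most $1$ in absolute value, because $|Q|\le1$.

Draw $s=(s_1,\dots,s_T)$ with independent entries, and place the probe $g_{s_j}$ on the $j$-th block of $\bt-\bt_0$. Apply Fact~\ref{fact:impl} with
\[
A(X)=1-2\eta-(1-3\eta)Q(X)\in[\eta,1-\eta]
\]
to obtain $f_s$. Zero probes give $f_0\equiv1-2\eta$. By independence, $\|f_s(\bt)-f_0\|_{L^2(s)}\le2^T\sigma_1^{(1-\eta)T}$ for all $\bt$.

At $\bt_0+(\bu_{s_1},\dots,\bu_{s_T},\bm0)$ we have $\Pr(X\ne\bm1)\le\eta$, so $f_s\le2\eta$ there. Therefore
\[
\min_\cC\cL_0-\min_\cC\cL_s\ge(1-2\eta)^2-4\eta^2-c=1-c-4\eta,
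\]
and Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}

\begin{proof}
Here $\bt_0=\pi\bm1$, and a displacement $\bu\in[0,2\pi]^d$ costs $\pi\lambda\|\bu\|_1+\frac\lambda2\|\bu\|^2$.

\emph{Part (a).} Eqn.~(\ref{eq:psr}) gives $|\partial_jf_i|\le1/2$, so $|\partial_jF|\le1$. Hence $\partial_j\cL\ge\pi\lambda-1\ge0$ on $\cC$, and $\bt_0$ is a minimizer.

\emph{Part (b).} The set $\Theta_c$ satisfies the hypothesis of Theorem~\ref{thm:rule} with $t=c/(\pi\lambda)$ and $\kappa=t\sqrt d$. Expand $e^{\ii t\cos\zeta}=\sum_{l\ge0}a_l\cos l\zeta$. Shifting the contour gives $|a_l|\le2e^{t\sinh\eta-l\eta}$ for every $\eta\ge0$, and in particular $|a_l|\le2$. Take $P(\omega)=\sum_{l\le k}a_l\mathsf T_l(\omega/t)$. By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_l$ sum to at most $3^l$. Also $|\mathsf T_l'|\le l^2$ on $[-1,1]$. So $\Theta_c$ has a shift rule with
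\begin{equation}\label{eq:cheb}
\Lambda=3(3\sqrt d)^k,\qquad \beta=2\sum_{l>k}(1+2l^2)e^{t\sinh\eta-l\eta}.
\end{equation}
Take $c=\eta=1$ and a large $k$ depending only on $\lambda$ and $\epsilon$. Lemma~\ref{lem:learner} gives (b).

\emph{Part (c).} Assume $\pi\lambda\log_+M/\log d\to x_0\in[0,\infty]$. For the upper bound, fix $0<c<\min\{x_0,1\}$ and $\eta\in(0,1)$ with $(1+\eta)c<x_0$. Use Eqn.~(\ref{eq:cheb}) with $k=\lceil(1+\eta)t\rceil$. Since $t\to\infty$ and $\sinh\eta<\eta(1+\eta)$, we have $\beta\to0$. Moreover,
\[
\Lambda^2d\log(3d)=d^{(1+\eta+o(1))c/(\pi\lambda)}=o(M).
\]
Lemma~\ref{lem:learner} gives $R_2^*\le1-c+o(1)$. Together with $R_2^*\le1$, this proves the upper bound.

For the lower bound, let $x_0<c<1$. Fix $J$ with $(1-\eta)c>x_0$, where now $\eta=1/J$, and put $T=J^3$. Apply Lemma~\ref{lem:sparse} with $m=\lfloor d/T\rfloor$ and $t=\lfloor c/(\pi\lambda T)\rfloor-1$. This is allowed for large $d$, because $t\to\infty$ and $t=d^{o(1)}$. A concatenation of $T$ of the points $t^{-2}\bm1_s$ costs $\lambda T(\pi t+\frac1{2t})\le c$. The $L^2(s)$ bound $\sigma_1$ satisfies
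\[
\sigma_1^{2(1-\eta)T}=d^{-(1-\eta-o(1))c/(\pi\lambda)}=o\big(1/(1+M)\big).
\]
Lemma~\ref{lem:amp} gives $R_2^*\ge1-c-4\eta-o(1)$. Let $J\to\infty$ and then $c\downarrow x_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

\begin{proof}
Let $\ell=\lceil\sqrt t\rceil$, and draw $\zeta\in[-\pi,\pi]$ from the Fej\'er density
\[
\frac1{2\pi}\sum_{|l|<\ell}\Big(1-\frac{|l|}\ell\Big)e^{\ii l\zeta}\le\frac{\pi}{2\ell\zeta^2}.
\]
Given $\zeta$, draw independent signs $z_j$ with mean $\sin\zeta$ for $j\in s$ and mean $0$ for $j\notin s$. Let $g_s(\bv)=\E\cos(\langle\bz,\bv\rangle-t\zeta)$. With $\chi_A(\bv)=\prod_{j\in A}\sin v_j\prod_{j\in[m]\setminus A}\cos v_j$, averaging over the signs gives
\[
g_s(\bv)=\re\sum_{A\subseteq s}\ii^{|A|}\,\E\big[e^{-\ii t\zeta}\sin^{|A|}\zeta\big]\,\chi_A(\bv).
\]
The expectation has modulus at most $1$. It vanishes for $|A|<t-\ell$, because the density times $\sin^{|A|}\zeta$ then has degree less than $t$. Since $\sum_{A\subseteq s}t^{-3|A|}\le e$, the Cauchy--Schwarz inequality gives
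\[
g_s(\bv)^2\le e\sum_{A\subseteq s,\ |A|\ge t-\ell}t^{3|A|}\chi_A(\bv)^2.
\]
Now $\Pr(A\subseteq s)\le(t^3/m)^{|A|}$ and $\sum_{A\subseteq[m]}\chi_A^2=1$. This proves the second claim.

For the first claim,
\[
g_s(t^{-2}\bm1_s)=\re\E\Big[e^{-\ii t\zeta}\big(\cos t^{-2}+\ii\sin\zeta\,\sin t^{-2}\big)^{t^3}\Big].
\]
The base of the power has modulus at most $1$ and is within $Ct^{-4}$ of $e^{\ii t^{-2}\sin\zeta}$. So this value is within $C/t$ of $\E\cos(t(\sin\zeta-\zeta))$. The event $|\zeta|>t^{-2/5}$ has probability at most $\pi t^{-1/10}$. On its complement, $t|\sin\zeta-\zeta|\le t^{-1/5}$. The first claim follows.
\end{proof}

\end{document}
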